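# Learning to Predict Network-wide Traffic from Few Readings per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting unobserved link loads by kriging requires the traffic means and covariances. These are usually obtained from expensive flow-level data or from long records of all links. We show that, in an average sense and for every routing matrix, very short link records suffice. Let $\kappa$ bound the prior uncertainty about the traffic moments. It is polynomial in the network size under crude polynomial bounds on the traffic.

With $N$ readings per link, a Bayesian forecaster has logarithmic loss within $O(\sqrt{\log\kappa/N})$ per reading of the best kriging model with uncorrelated flows in this uncertainty class. This holds for every traffic sequence and every number of flows, and the rate is optimal over networks. The forecaster is not claimed to be efficient, so we also give a polynomial-time algorithm. It assumes independent flows that are either i.i.d. in time with bounded kurtosis, or Gaussian with a common autocorrelation from a class that includes long-range dependent fractional Gaussian noise. With randomly rotating monitors, its mean squared errors approach the optimal kriging errors, in geometric mean, at the same rate up to logarithms.

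If the link means are known, then after $\mathrm{poly}(\log(\kappa L),1/\varepsilon)$ snapshots of all $L$ links it comes within a factor $1+\varepsilon$ of optimal kriging for every fixed set of monitors, using $\varepsilon L$ additional monitors. In contrast, one prescribed link can require order $L$ snapshots.

## 1. Introduction and Preliminaries

A computer network carries *flows*, one for each source/destination pair, along fixed routes. The load on a *link* is the total of the flows routed through it. Link loads can be read from router counters at little cost. Recovering the flows themselves requires sampling and classifying packets, which is far more expensive.

*Network kriging* predicts what is not measured from a small set of measurements. It was introduced for path delays by Chua, Kolaczyk and Crovella (2006), and developed for link loads by Stoev, Michailidis and Vaughan (2010). The best linear predictor depends on unknown means and covariances. Vaughan, Stoev and Michailidis (2010) treat it as an unavailable benchmark, and approach it with a model fitted off-line to flow-level (NetFlow) data. Stoev et al. (2010) name real-time estimation without NetFlow as a goal.

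The obstacle is dimension. A sample covariance matrix of $L$ links is singular until there are more than $L$ snapshots. The routing structure helps to identify the flow variances (Vardi, 1996; Cao et al., 2000), but a sparse network has order $L^2$ of them. The likelihood is not concave, and the guarantees of Zwiernik, Uhler and Richards (2017) for such models need a sample size proportional to $L$.

This work shows that neither flow-level data nor long records are needed for prediction on average. The number of readings required per link is polylogarithmic in the prior uncertainty, however many flows there are. We assume no sparsity, low rank, identifiability or mean–variance relationship. The closest result we know is that of Soloff, Guntuboyina and Jordan (2020). They obtain the rate $\sqrt{\log L/N}$ in Stein's loss for Gaussian vectors with nonnegative partial correlations. Their constraint is convex in the precision matrix, and their observations are complete and independent. Our setting has none of these features.

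Section 2 states the problem and determines its minimax rate. Section 3 develops a polynomial-time on-line predictor. Section 4 treats fixed monitors and identifies what flow-level data still provide. All proofs are in the Appendix.

## 2. Traffic Modeling and Prediction

### 2.1 The Global Traffic Model

Consider $L$ links, $J$ flows and an $L\times J$ routing matrix $A$ without zero columns. The flows $X(s)$ and the link loads $Y(s)$ in time slot $s$ obey the routing equation $Y(s)=AX(s)$. Our upper bounds hold for any real matrix $A$ of rank $L$.

Let $v_j^0>0$ be a known upper bound on the variance of flow $j$. Let $a_j$ be column $j$ of $A$ multiplied by $\sqrt{v_j^0}$. For uncorrelated flows, the covariance of $Y(s)$ has the form
$$\Sigma(v)=\sum_{j=1}^J v_ja_ja_j^\top,\qquad v\in[0,1]^J .$$
Put $\Sigma_0=\Sigma(\mathbf 1)$. For $\kappa\ge3$, consider the following class of link means and covariances:
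$$\mathcal C=\big\{(\mu,\Sigma(v)):\ v\in[0,1]^J,\ \ \Sigma(v)\succeq\Sigma_0/\kappa,\ \ \mu^\top\Sigma_0^{-1}\mu\le\kappa L\big\}.\tag{2.1}$$

Specifying $\mathcal C$ takes only crude information. Suppose that all flows have variance at most $v_{\max}$ and absolute mean at most $\mu_{\max}$. Suppose also that each link carries a one-hop flow of variance at least $v_{\min}$. Since $\|A\|^2\le LJ$, we may take $v_j^0=v_{\max}$ and
$$\kappa=\max\{3,\ LJv_{\max}/v_{\min},\ J\mu_{\max}^2/v_{\max}\}.$$
If these ratios and $J$ are polynomial in $L$, then $\log\kappa=O(\log L)$. Bounds polynomial in $\kappa$ would be of no use here.

For a set $O$ of observed links, write $\Sigma_O$ for the corresponding principal submatrix. The *simple kriging* predictor of a link $u$ and its error variance are
$$\widetilde Y_u=\mu_u+\Sigma_{uO}\Sigma_O^{-1}(Y_O-\mu_O),\qquad \sigma^2(u|O)=\Sigma_{uu}-\Sigma_{uO}\Sigma_O^{-1}\Sigma_{Ou}.\tag{2.2}$$

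**Network Prediction from Link Data.** *Given $A$, $v^0$ and $\kappa$, and an average of $N$ readings per link, predict nearly as well as (2.2) does with $(\mu,\Sigma)\in\mathcal C$ known.*

The monitored set may change over time. Throughout, $C$ and $c$ denote positive absolute constants.

### 2.2 General Theory

Suppose that the readings arrive one at a time, slot by slot, each link being read at most once per slot. The choice of links may depend on the past. Before each reading, a *forecaster* announces a probability density for it. Let $\widehat f$ be the product of these densities at the observed values.

A model $(\mu,\Sigma)$ announces the normal density with the mean and variance in (2.2), where $O$ consists of the links already read in the current slot. Let $f_{\mu,\Sigma}$ be the corresponding product.

**Theorem 1.**

*(i) For every $A,v^0,\kappa$ and $N\ge\log\kappa$ there is a forecaster such that, for every sequence of at most $NL$ readings,*
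$$\frac1{NL}\sup_{(\mu,\Sigma)\in\mathcal C}\log\frac{f_{\mu,\Sigma}}{\widehat f}\ \le\ C\sqrt{\frac{\log\kappa}{N}} .$$

*(ii) For every $\kappa\ge33$ and integer $N\ge160\log\kappa$, there are a star network and bounds $v^0$ with the following property. Let all links be read in $N$ slots. For every forecaster there is $(0,\Sigma)\in\mathcal C$ such that, for i.i.d. $\mathcal N(0,\Sigma)$ loads,*
$$\frac1{NL}\,\mathbb E\log\frac{f_{0,\Sigma}}{\widehat f}\ \ge\ c\sqrt{\frac{\log\kappa}{N}} .$$

Part (i) makes no probabilistic assumption. It covers long-range dependence, heavy tails and anomalies, and $J$ may be far larger than the total number of readings.

The forecaster averages over fictitious traffic models with about $L\sqrt{N/\log\kappa}$ active flows. The proof combines leverage sampling (Spielman and Srivastava, 2011), tilting by a determinant (Dereziński, Warmuth and Hsu, 2018; Dereziński, Liang and Mahoney, 2020), and the variational bound for Bayes mixtures (Kakade and Ng, 2004). Part (ii) uses a hidden sparse graph, as does the lower bound of Soloff et al. (2020).

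We do not know how to compute this forecaster efficiently. The next section gives an efficient method under statistical assumptions.

## 3. Network Specific Modeling via Link Data

### 3.1 Learning the Covariances

From now on the flows are mutually independent and stationary, with link moments $(\mu,\Sigma)\in\mathcal C$. We assume one of two temporal structures.

**(A)** Each flow is i.i.d. in time, with kurtosis at most a known $K\ge3$.

**(B)** The flows are Gaussian with a common, unknown autocorrelation $\rho$. There is a measure $\nu$ such that $\rho(h)=\int_0^1x^{h-1}\nu(dx)$ for $h\ge1$, and $\rho(h)-\kappa^{-1}1\{h=0\}$ is nonnegative definite. Here we set $K=3$.

A common autocorrelation is also assumed by Vaughan et al. (2010). Assumption (B) covers fractional Gaussian noise with $1/2<H<1$, once $\kappa$ exceeds a constant depending on $H$. Indeed, its spectral density is bounded below, and for $h\ge1$,
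$$\rho(h)=H(2H-1)\int_{-1}^1(1-|x|)(h+x)^{2H-2}dx$$
is a mixture of decaying exponentials.

Divide time into $T$ *epochs* of $d+1$ consecutive slots. Take $d=1$ under (A), and $d=\lceil6\log_2(2\kappa LT)\rceil$ under (B). During epoch $t$ we monitor a set $O_t$ of $k$ links, chosen independently of the traffic. Let $E_t$ be the matrix that restricts a vector to $O_t$, and put
$$N=kT/L,\qquad \Lambda=\log(\kappa N).$$
Each link is thus read $(d+1)N$ times on average.

Let $s_t$ be the first slot of epoch $t$, and define
$$Y_t=Y(s_t),\qquad Z_t=\binom{2d}{d}^{-1/2}\sum_{i=0}^d(-1)^i\binom di Y(s_t+i).$$
Only $E_tY_t$ and $E_tZ_t$ are available. The filter removes the mean and, like a wavelet (Abry and Veitch, 1998), nearly removes the long-range dependence. The covariance of $Z_t$ is $\Sigma^*=c_\rho\Sigma$ for a scalar $c_\rho\in[1/\kappa,1]$, with $c_\rho=1$ under (A); see Lemma 2. This scalar does not affect the kriging weights.

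Set
$$\eta=\frac{\Lambda}{\sqrt{KN}},\qquad\theta=\frac\eta{\kappa^2},\qquad\lambda=\log\frac1\theta,\qquad q=1-\frac1\lambda .$$
With powers taken coordinatewise, define on the box $\mathcal V=[\theta,1]^J$
$$\Psi(v)=-15\lambda\log\det\Sigma(v^q),\qquad D(w,v)=\Psi(w)-\Psi(v)-\langle\nabla\Psi(v),w-v\rangle .$$

**Algorithm** *(Log-determinant mirror descent).*

*(i)* Set $v^{(1)}=\mathbf 1$.

*(ii)* In epoch $t$, let $\widehat\Sigma_t=\Sigma(v^{(t)})$ and $S_t=E_t\widehat\Sigma_tE_t^\top$. For each flow with $E_ta_j\ne0$, compute
$$p_j=(E_ta_j)^\top S_t^{-1}E_ta_j,\qquad z_j=\frac{\big((E_ta_j)^\top S_t^{-1}E_tZ_t\big)^2}{p_j},\qquad g_j=p_j\Big(1-\min\Big\{z_j,\frac1{2\eta}\Big\}\Big).$$
For the other flows set $p_j=g_j=0$.

*(iii)* Let $v^{(t+1)}$ approximately minimize $G(w)=\eta\langle g,w\rangle+D(w,v^{(t)})$ over $\mathcal V$, in the sense that
$$\langle\nabla G(v^{(t+1)}),w-v^{(t+1)}\rangle\ge-1/T\quad\text{for all }w\in\mathcal V.\tag{3.1}$$

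To measure accuracy, let $h(x)=(x-1)^2$ for $0\le x\le2$ and $h(x)=2x-3$ for $x>2$. For positive definite $S,S'$ put
$$\Delta(S,S')=\operatorname{tr}h(S^{-1/2}S'S^{-1/2}).$$

**Proposition 1.** *Assume (A) or (B), and $N\ge36^2K\Lambda^2$. Then*
$$\frac1{kT}\sum_{t=1}^T\mathbb E\,\Delta(S_t,\Sigma^*_{O_t})\le C\Lambda\sqrt{K/N}.$$
*Step (iii) is a convex program. Each epoch takes a number of arithmetic operations and elementary function evaluations polynomial in $J$, $\log\kappa$ and $\log T$.*

Two facts drive the proof. First, let $\mathcal L$ be twice the expected negative Gaussian log-likelihood, and let $v^*$ be the true parameter. Although $\mathcal L$ is not convex, it satisfies
$$\langle\nabla\mathcal L(v),v-v^*\rangle=\|\Sigma(v)^{-1/2}\Sigma(v^*)\Sigma(v)^{-1/2}-I\|_F^2 .$$
Its gradient therefore always points away from the truth, a type of property exploited by Hardt, Ma and Recht (2018). Second, the curvature of $\Psi$ controls the gradient noise for every monitored set, while its range depends on $L$ and not on $J$. Mirror descent is due to Nemirovski and Yudin (1983). Our $\Psi$ is related to the volumetric barrier of Vaidya (1996) and to the power potentials of Audibert and Bubeck (2009).

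### 3.2 Learning the Means

The means are estimated by recursive generalized least squares, with the weights just learned:
$$P_t^{-1}=(\kappa\Sigma_0)^{-1}+\sum_{s<t}E_s^\top S_s^{-1}E_s,\qquad\widehat\mu_t=P_t\sum_{s<t}E_s^\top S_s^{-1}E_sY_s .$$
This is a static version of the kriged Kalman filter used for delays by Rajawat, Dall'Anese and Giannakis (2014).

### 3.3 The Joint Predictor

In slot $s_t$, predict link $u$ from a set $O$ by (2.2), with mean $\widehat\mu_t$ and covariance $\widehat\Sigma_t+P_t$. Let $\mathrm{MSE}_t(u|O)$ be the true mean squared error of this prediction, conditional on the readings of earlier epochs.

**Theorem 2.** *Assume (A) or (B), and $N\ge36^2K\Lambda^2$. In each epoch, draw the $k$ monitored links uniformly without replacement, independently of everything else. Let $O_{t,i}$ consist of the first $i$ links drawn. Then*
$$\frac1{kT}\sum_{t=1}^T\sum_{i=0}^{k-1}\mathbb E\Bigg[\frac1{L-i}\sum_{u\notin O_{t,i}}\log\frac{\mathrm{MSE}_t(u|O_{t,i})}{\sigma^2(u|O_{t,i})}\Bigg]\le C\Lambda^2\sqrt{\frac KN}.$$

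**Remarks.**

1. The theorem holds for every $1\le k\le L$. If $k$ is a fixed fraction of $L$, $K$ is bounded and $\kappa$ is polynomial in $L$, any fixed accuracy is reached within polylogarithmically many slots. Stationarity is needed only over that window.

2. Under (A), each logarithm is nonnegative, because (2.2) is the best affine predictor. If the bound equals $\varepsilon^2$, then all but an expected fraction $\varepsilon$ of the predictions are within a factor $e^\varepsilon$ of optimal.

3. The monitors must move, since the mean of a link that is never read is in general not identifiable. The constants are not tuned, and the results concern large networks.

## 4. Prediction with Fixed Monitors

### 4.1 Performance

Vaughan et al. (2010) learn a model once, then use it with various fixed sets of monitors, and evaluate the squared error. We now obtain a guarantee of this kind, with a short period of link readings as the only training data.

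Let $\mathcal E(O,S)$ be the total mean squared error $\mathbb E\|Y-\widehat Y\|^2$ on a fresh snapshot. Here $\widehat Y$ is the kriging predictor from $O$ that uses the true means and the working covariance $S$. The optimum for $O$ is $\mathcal E(O,\Sigma)$.

**Theorem 3.** *Assume (A) or (B), and let $\varepsilon,\delta\in(0,1)$. Run the Algorithm with $k=L$ and $N\ge CK\Lambda^2\varepsilon^{-8}\delta^{-2}$. Let $\widehat\Sigma=\widehat\Sigma_t$ for a uniformly random $t\le T$. With probability at least $1-\delta$, the following holds for all sets $O$ simultaneously. From $\widehat\Sigma$ one can compute, in polynomial time, a set $O'\supseteq O$ with*
$$|O'|\le|O|+\varepsilon L,\qquad\mathcal E(O',\widehat\Sigma)\le(1+\varepsilon)\,\mathcal E(O,\Sigma).$$

If the true means are replaced by an independent unbiased estimate with covariance $s^2\Sigma$, the error is multiplied by $1+s^2$.

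### 4.2 The Role of Flow-Level Data

Theorem 2 averages over links, and Theorem 3 adds monitors. Some such allowance is unavoidable.

**Proposition 2.** *For every $L\ge2$ there are a star network, a class $\mathcal C$ with $\kappa=3$, and a link $u$ with the following property. Take any predictor of $u$ from the set $O$ of all other links, trained on at most $L-1$ complete i.i.d. Gaussian link snapshots. For some $(0,\Sigma)\in\mathcal C$, its mean squared error is at least $\frac{17}{16}\sigma^2(u|O)$.*

In contrast, $O(\varepsilon^{-2}\log J)$ i.i.d. Gaussian *flow* snapshots estimate every flow variance within a factor $1\pm\varepsilon$, by a chi-square bound. They therefore give nearly optimal kriging weights for every link. What flow-level data add is this uniformity over links.

## 5. Appendix

### 5.1 Auxiliary Results

Write $\varphi(\cdot\,;m,S)$ for the normal density. We use the standard identity
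$$y^\top S_O^{-1}y=\min\{x^\top S^{-1}x:\ x_O=y\},\qquad S\succ0.\tag{5.1}$$

**Lemma 1.** *Let $f(m)=\prod_t\varphi(y_t;E_tm,V_t)$ and $W=\sum_tE_t^\top V_t^{-1}E_t$, with all $V_t\succ0$. For every $P\succ0$ and $\mu\in\mathbb R^L$,*
$$-2\log\int f(m)\varphi(m;0,P)\,dm\le-2\log f(\mu)+\mu^\top P^{-1}\mu+L\log\Big(1+\frac{\operatorname{tr}(PW)}L\Big).$$

*Proof.* Completing the square, the left side equals
$$\min_m\{-2\log f(m)+m^\top P^{-1}m\}+\log\det(I+PW).$$
Apply the arithmetic–geometric mean inequality to the determinant. ∎

**Lemma 2.** *Under (B), $1/\kappa\le c_\rho\le1$. Let $\Phi$ be a function of $(Z_1,\dots,Z_{t-1},Y_t)$. Suppose its $L^2$ norm is at most $V$ under both the true law and the product of the $t$ marginal laws. Then its two expectations differ by at most $V/(4\kappa^2T^2)$.*

*Proof.* The filter has unit Euclidean norm, so $c_\rho\ge1/\kappa$ by (B). Also,
$$c_\rho=1+2\binom{2d}d^{-1}\sum_{i=1}^d(-1)^i\binom{2d}{d+i}\rho(i)\le1,$$
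because the terms alternate in sign and decrease in size.

Consider two epochs whose first slots are $l\ge d+1$ apart. The covariance of their filtered vectors is $\Sigma$ times
$$\pm\binom{2d}d^{-1}\int x^{l-d-1}(1-x)^{2d}\nu(dx).$$
The covariance of the earlier $Z$ with the later $Y$ is $\Sigma$ times
$$\pm\binom{2d}d^{-1/2}\int x^{l-d-1}(1-x)^{d}\nu(dx).$$
The measure $\nu$ has mass $\rho(1)\le1$, and $\binom{2d}d\ge2^d$. After standardizing each of the $t$ vectors, their joint covariance is therefore $\Gamma\otimes I_L$. Here $\Gamma$ has unit diagonal and off-diagonal entries of size at most
$$\zeta=\sqrt\kappa\,2^{-d/2}\le(8\kappa^2\sqrt L\,T^3)^{-1}.$$
The eigenvalues of $\Gamma-I$ sum to zero and lie in $[-\frac12,\frac12]$. So the Kullback–Leibler divergence between the two laws is
$$\mathrm{KL}=-\tfrac L2\log\det\Gamma\le\tfrac L2\|\Gamma-I\|_F^2\le LT^2\zeta^2 .$$
For their densities $f_1,f_2$, the Cauchy–Schwarz inequality gives
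$$\Big|\int\Phi(f_1-f_2)\Big|\le2V\|\sqrt{f_1}-\sqrt{f_2}\|_2\le2V\sqrt{\mathrm{KL}}.\qquad∎$$

We also use two published results. Both selections can be made in deterministic polynomial time.

**(GS)** (Guruswami and Sinop, 2012.) For a matrix $B$ and integers $s\ge r\ge1$, there are at most $s$ rows such that the projection $\Pi$ onto their span satisfies
$$\|B(I-\Pi)\|_F^2\le\frac{s+1}{s+1-r}\sum_{i>r}\lambda_i(BB^\top).$$
Eigenvalues are listed in decreasing order.

**(CNW)** (Cohen, Nelson and Woodruff, 2016, with accuracy $1/4$.) For a matrix $B$ and $m\ge1$, there is a nonnegative diagonal matrix $W$ with at most $Cm$ nonzero entries such that
$$\|B^\top WB-B^\top B\|\le\tfrac14\big(\|B\|^2+\|B\|_F^2/m\big).$$

### 5.2 Proofs

**Proof of Theorem 1(i).** Let $y_t$ be the readings in slot $t$, taken on the set $O_t$. Then $f_{\mu,\Sigma}=\prod_t\varphi(y_t;\mu_{O_t},\Sigma_{O_t})$ and $\sum_t|O_t|\le NL$. Put
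$$\varepsilon=\sqrt{\log\kappa/N}\le1,\qquad i_0=\lceil\log\kappa\rceil,\qquad p_j^0=a_j^\top\Sigma_0^{-1}a_j .$$
Note that $\sum_jp_j^0=L$.

*The forecaster.* Under a law $\mathbb P_0$, let $\xi_{ji}$, for $j\le J$ and $0\le i\le i_0$, be independent Poisson variables with means $\alpha_j^0=p_j^0/(\varepsilon(i_0+1))$. These means sum to $L/\varepsilon$. Define
$$M=\sum_{j,i}\xi_{ji}w_{ji}a_ja_j^\top,\qquad w_{ji}=\varepsilon e^{-i}/p_j^0 .$$
As a prior, draw $M$ from $\mathbb P_0$ conditioned on $M\succ0$, and then draw $m\sim\mathcal N(0,\kappa^2M)$. Announce the Bayes predictive densities for the models $f_{m,M}$. Their product $\widehat f$ is the prior average of $f_{m,M}$.

*A comparison law.* Fix $(\mu,\Sigma)\in\mathcal C$ with $\Sigma=\Sigma(v)$, and let $p_j=a_j^\top\Sigma^{-1}a_j\in[p_j^0,\kappa p_j^0]$. Put
$$i(j)=\lceil\log(p_j/p_j^0)\rceil,\qquad w_j=w_{j,i(j)},\qquad\alpha_j=v_j/w_j .$$
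Since $\sum_jv_jp_j=L$, we have
$$\varepsilon/e\le w_jp_j\le\varepsilon,\qquad\sum_j\alpha_j\le eL/\varepsilon,\qquad\alpha_j/\alpha_j^0\le e\kappa(i_0+1).\tag{5.2}$$
Under $\mathbb P$, let $\xi_j=\xi_{j,i(j)}$ be independent Poisson variables with means $\alpha_j$, and let all other $\xi_{ji}$ vanish. Then $\mathbb E_{\mathbb P}M=\Sigma$.

For any fixed $B$, the function $\det(M+B)$ is affine in each $\xi_j$, because $a_ja_j^\top$ has rank one. By independence,
$$\mathbb E_{\mathbb P}\det(M+B)=\det(\Sigma+B).$$
Hence $d\mathbb Q=(\det M/\det\Sigma)\,d\mathbb P$ is a probability law supported on $\{M\succ0\}$. For every $x$,
$$\mathbb E_{\mathbb Q}\,x^\top M^{-1}x\le\frac{\mathbb E_{\mathbb P}[\det(M+xx^\top)-\det M]}{\det\Sigma}=x^\top\Sigma^{-1}x.\tag{5.3}$$
In the same way, $\mathbb E_{\mathbb P}[\det M\mid\xi_j]=\det\Sigma\,\{1+(\xi_j-\alpha_j)w_jp_j\}$. This gives
$$\mathbb E_{\mathbb Q}\xi_j=\alpha_j(1+w_jp_j)\le(1+\varepsilon)\alpha_j,\qquad\mathbb E_{\mathbb Q}M\preceq(1+\varepsilon)\Sigma .$$
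Concavity of $\log\det$, together with (5.1) and (5.3), now yields for all $O$ and $y$
$$\mathbb E_{\mathbb Q}\log\det M_O\le\log\det\Sigma_O+\varepsilon|O|,\qquad\mathbb E_{\mathbb Q}\,y^\top M_O^{-1}y\le y^\top\Sigma_O^{-1}y.\tag{5.4}$$

*The regret.* By (5.4), $\mathbb E_{\mathbb Q}\log(d\mathbb Q/d\mathbb P)\le\varepsilon L$. By (5.2), on the support of $\mathbb P$,
$$\log\frac{d\mathbb P}{d\mathbb P_0}\le\Big(\sum_j\xi_j\Big)\log\big(e\kappa(i_0+1)\big)+\frac L\varepsilon .$$
Thus $\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le CL\log\kappa/\varepsilon$. Conditioning $\mathbb P_0$ on $M\succ0$ only lowers this divergence. Jensen's inequality gives
$$-2\log\widehat f\le2\,\mathrm{KL}(\mathbb Q\|\mathbb P_0)+\mathbb E_{\mathbb Q}\Big[-2\log\int f_{m,M}\,\varphi(m;0,\kappa^2M)\,dm\Big].$$
Apply Lemma 1 with $V_t=M_{O_t}$ and $P=\kappa^2M$. Then $\operatorname{tr}(PW)\le\kappa^2NL$, and $\mathbb E_{\mathbb Q}\mu^\top P^{-1}\mu\le L$ by (5.3) and (2.1). Using (5.4),
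$$2\log\frac{f_{\mu,\Sigma}}{\widehat f}\le\frac{CL\log\kappa}\varepsilon+\varepsilon NL+L+L\log(1+\kappa^2N)\le C'L\sqrt{N\log\kappa}.\qquad∎$$

**Proof of Theorem 1(ii).** Put
$$m=\lfloor(\kappa-1)/2\rfloor\ge16,\qquad s=\Big\lfloor\sqrt{N/(16\pi^2\log m)}\Big\rfloor\ge1,\qquad r=\frac1{2s}.$$
Join $sm$ sources and $sm$ sinks to a hub, so that $L=2sm$. Let $B$ be an $s\times s$ array of independent uniform $m\times m$ permutation matrices.

Each link carries a one-hop flow of variance $1/2$. The flow from source $i$ to sink $o$ has variance $rB_{io}$. Take $v^0=1/2$ for the one-hop flows and $v^0=r$ for all source–sink flows. Then
$$\Sigma=\begin{pmatrix}I&rB\\rB^\top&I\end{pmatrix}\succeq\tfrac12I,\qquad\Sigma_0\preceq(\tfrac12+m)I,$$
so $(0,\Sigma)\in\mathcal C$. For any forecaster, the average over $B$ of $\mathbb E\log(f_{0,\Sigma}/\widehat f)$ is at least the mutual information between $B$ and the data.

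Fix a source and one block of $m$ sinks. In each slot, the sign of the source's load agrees with that of its partner with probability $\frac12+\frac1\pi\arcsin r\ge\frac12+\frac r\pi$. For the other sinks in the block this probability is $\frac12$. By Hoeffding's inequality, choosing the sink with the most agreements fails with probability at most
$$m\exp\{-N/(8\pi^2s^2)\}\le1/m\le1/16 .$$
The matrix $B$ is determined by these $s^2m$ partners. By Fano's inequality, its conditional entropy is at most $s^2m(\log2+\frac1{16}\log m)$. Its entropy is $s^2\log m!\ge s^2m(\log m-1)$. The mutual information is therefore at least
$$\tfrac14s^2m\log m=\tfrac18Ls\log m\ge cL\sqrt{N\log\kappa}.\qquad∎$$

**Proof of Proposition 1.** The hypothesis on $N$ gives
$$\eta\le\frac1{36K},\qquad\frac1\theta\le\kappa^2N\le\kappa^2T,\qquad2\le\lambda\le2\Lambda .$$
Write $\Sigma^*=\Sigma(v^*)$ with $v^*\in[0,1]^J$, and note that $\Sigma^*\succeq\Sigma_0/\kappa^2$. Condition on the monitored sets. Suppose first that the $Z_t$ are independent, as they are under (A).

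Fix $t$ and condition on the past. Write $v=v^{(t)}$, $v^+=v^{(t+1)}$, and
$$R=S_t^{-1/2}\Sigma^*_{O_t}S_t^{-1/2},\qquad\Delta=\operatorname{tr}h(R).$$
For flows with $p_j>0$, define
$$u_j=S_t^{-1/2}E_ta_j/\sqrt{p_j},\qquad\tau_j=v_jp_j,\qquad\tau_j^*=v_j^*p_j,\qquad r_j=u_j^\top Ru_j .$$
Sums involving these quantities run over such flows. The $u_j$ are unit vectors, and
$$\sum_j\tau_ju_ju_j^\top=I_k,\qquad\sum_j\tau_j^*u_ju_j^\top=R.\tag{5.5}$$
A linear form in independent variables of kurtosis at most $K$ has kurtosis at most $K$, since $K\ge3$. Hence $\mathbb Ez_j=r_j$ and $\mathbb Ez_j^2\le Kr_j^2$. Put $\bar z_j=\min\{z_j,1/(2\eta)\}$.

*Step 1: the expected gradient.* Let $z_j'=z_j\min\{1,4/r_j\}$. Since $(x-b)_+\le x^2/(4b)$ for $b>0$,
$$\mathbb E\bar z_j\ge\mathbb Ez_j'-\tfrac\eta2\mathbb E(z_j')^2\ge\min\{r_j,4\}-8\eta K .$$
Let $\min\{R,4\}$ be obtained by truncating the eigenvalues of $R$. Then $\min\{r_j,4\}\ge u_j^\top\min\{R,4\}u_j$. Using (5.5) and $\mathbb E\bar z_j\le r_j$,
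$$\mathbb E\langle g,v-v^*\rangle=\sum_j(\tau_j-\tau_j^*)(1-\mathbb E\bar z_j)\ge\operatorname{tr}\big[I-2R+R\min\{R,4\}\big]-8\eta K\operatorname{tr}R .$$
The first trace is at least $\Delta$, because $1-2x+x\min\{x,4\}\ge h(x)$.

Let $w=\max\{v^*,\theta\}$, taken coordinatewise, so that $w\in\mathcal V$. As $g_j\le p_j$,
$$\langle g,w-v^*\rangle\le\theta\sum_jp_j=\theta\operatorname{tr}(S_t^{-1}E_t\Sigma_0E_t^\top)\le\eta\operatorname{tr}R .$$
Finally, $x\le2+h(x)$ gives $\operatorname{tr}R\le2k+\Delta$. Therefore
$$\mathbb E\langle g,v-w\rangle\ge\Delta-9\eta K(2k+\Delta)\ge\tfrac34\Delta-18\eta Kk.\tag{5.6}$$

*Step 2: curvature.* For $v'\in\mathcal V$, put $x_j=v_j'/v_j\le1/\theta$. By concavity of $\log\det$,
$$D(v',v)\ge15\lambda\sum_jv_j^q\,a_j^\top\Sigma(v^q)^{-1}a_j\ \psi(x_j),\qquad\psi(x)=1+q(x-1)-x^q\ge0 .$$
This holds for all $v,v'\in\mathcal V$, so $\Psi$ is convex.

On $\mathcal V$ we have $v\le v^q\le ev$. Together with (5.1), this gives
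$$v_j^q\,a_j^\top\Sigma(v^q)^{-1}a_j\ge e^{-1}v_j\,a_j^\top\Sigma(v)^{-1}a_j\ge\tau_j/e .$$
Moreover, $\psi(1)=\psi'(1)=0$, and $\psi''(x)=q(1-q)x^{q-2}\ge1/(2e\lambda x)$ for $0<x\le1/\theta$. Since $2e^2<15$,
$$D(v',v)\ge\sum_j\tau_j(x_j\log x_j-x_j+1).\tag{5.7}$$

*Step 3: the noise.* Let $b_j=\eta(\bar z_j-1)\in[-1,1]$. We have
$$\sup_{x>0}\{b_j(x-1)-(x\log x-x+1)\}=e^{b_j}-1-b_j\le b_j^2 .$$
So (5.7) implies
$$\eta\langle g,v-v^+\rangle-D(v^+,v)\le\eta^2\sum_j\tau_j(1+\bar z_j^2).$$
If $r_j\le4$, then $\eta\mathbb E\bar z_j^2\le16\eta K$. If $r_j>4$, then $\eta\mathbb E\bar z_j^2\le r_j/2\le h(r_j)/2$. Convexity of $h$ and (5.5) give $\sum_j\tau_jh(r_j)\le\sum_j\tau_ju_j^\top h(R)u_j=\Delta$. Hence
$$\mathbb E\big[\eta\langle g,v-v^+\rangle-D(v^+,v)\big]\le\eta\big(17\eta Kk+\tfrac12\Delta\big).\tag{5.8}$$

*Step 4: summation.* Condition (3.1) and the definition of $D$ give
$$\eta\langle g,v^+-w\rangle\le D(w,v)-D(w,v^+)-D(v^+,v)+1/T .$$
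Combining this with (5.6) and (5.8),
$$\tfrac14\Delta\le35\eta Kk+\eta^{-1}\big\{D(w,v)-\mathbb ED(w,v^+)+1/T\big\}.$$
The vectors $\nabla\Psi(\mathbf 1)$ and $w-\mathbf 1$ are both nonpositive, and $\Sigma(w^q)\succeq\Sigma^*$. So
$$D(w,\mathbf 1)\le\Psi(w)-\Psi(\mathbf 1)\le30\lambda L\log\kappa\le60L\Lambda^2 .$$
Summing over $t$,
$$\sum_t\mathbb E\,\Delta(S_t,\Sigma^*_{O_t})\le140\eta KNL+4(60L\Lambda^2+1)/\eta\le CL\Lambda\sqrt{KN}.$$
This proves the bound for independent $Z_t$.

Under (B), $\Delta(S_t,\Sigma^*_{O_t})$ is a function of $Z_1,\dots,Z_{t-1}$. It is at most $2k/\theta$, because
$$\kappa^{-2}I\preceq R\preceq\theta^{-1}I.\tag{5.9}$$
By Lemma 2, dependence changes its expectation by at most $k/T\le k/N$. This is absorbed in the bound.

*Computation.* On $\mathcal V$ we have $p_j\le1/\theta$, and direct differentiation bounds the norm of the Hessian of $G$ by $\beta=C\lambda J/\theta^2$. A point whose value is within $\epsilon_0$ of the minimum satisfies (3.1) with error $\epsilon_0/s+s\beta J/2$, for any $s\in(0,1]$. It thus suffices to take $\epsilon_0=1/(2\beta JT^2)$. The ellipsoid method attains this accuracy in the stated number of operations. ∎

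**Proof of Theorem 2.** Condition on the ordered monitored sets. Dividing $\widehat\Sigma_t$ and $P_t$ by $c_\rho$ leaves all point predictions unchanged, so we use these rescaled covariances in the analysis.

Let $y_t=E_tY_t$. For any fixed matrices $S_t$, Gaussian conjugacy gives
$$\prod_t\varphi\big(y_t;E_t\widehat\mu_t,(S_t+E_tP_tE_t^\top)/c_\rho\big)=\int\prod_t\varphi(y_t;E_tm,S_t/c_\rho)\,\varphi(m;0,\kappa\Sigma_0/c_\rho)\,dm .$$
This is an algebraic identity, so it also holds for the realized $S_t$.

Apply Lemma 1 to the right side. Here $\mu^\top P^{-1}\mu\le L$ and $\operatorname{tr}(PW)\le\kappa NL/\theta$, so the last two terms in that lemma total at most $CL\Lambda$.

Factor the left side in the order in which the links were drawn. Let $e_{ti}$ be the error in predicting the $(i+1)$st link from $O_{t,i}$. Let $\omega_{ti}$ be its working variance, and $\sigma_{ti}^2$ its optimal variance from (2.2). Since $\sum_i\log\sigma_{ti}^2=\log\det\Sigma_{O_t}$, we obtain
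$$\sum_{t,i}\Big[\log\frac{\omega_{ti}}{\sigma_{ti}^2}+\frac{e_{ti}^2}{\omega_{ti}}-1\Big]\le\sum_tF_t+CL\Lambda,\tag{5.10}$$
where, with $R_t$ denoting the matrix $R$ of the preceding proof,
$$F_t=c_\rho(y_t-E_t\mu)^\top S_t^{-1}(y_t-E_t\mu)-k-\log\det R_t .$$

The variance $\omega_{ti}$ is determined by earlier epochs. Also, $\log\omega+m/\omega-1\ge\log m$ for all $m,\omega>0$. The expectation of the left side of (5.10) is therefore at least $\sum_{t,i}\mathbb E\log(\mathrm{MSE}_{ti}/\sigma_{ti}^2)$, where $\mathrm{MSE}_{ti}$ is the conditional mean of $e_{ti}^2$.

Suppose that $Z_1,\dots,Z_{t-1},Y_t$ are independent. Then
$$\mathbb EF_t=\mathbb E[\operatorname{tr}R_t-k-\log\det R_t]\le8\log\kappa\ \mathbb E\,\Delta(S_t,\Sigma^*_{O_t}).$$
Indeed, $x-1-\log x\le h(x)$ for $x\ge\frac12$. For $\kappa^{-2}\le x<\frac12$, the left side is at most $2\log\kappa$ while $h(x)\ge\frac14$.

Under (B), (5.9) bounds the $L^2$ norm of $F_t$ by $4k/\theta$ under both laws in Lemma 2. Dependence thus changes $\mathbb EF_t$ by at most $k/T$. In either case, the bound for independent $Z_t$ in the preceding proof gives $\sum_t\mathbb EF_t\le CL\Lambda^2\sqrt{KN}$.

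Divide by $kT=NL$ and average over the monitored sets. Given the past and $O_{t,i}$, the next link is uniform outside $O_{t,i}$. This gives the stated bound. ∎

**Proof of Theorem 3.** Put $\omega=\varepsilon/8$ and $b=c\varepsilon^4L$, with $c$ small. By Proposition 1 and Markov's inequality, $\Delta(\widehat\Sigma,\Sigma^*)\le b$ with probability at least $1-\delta$. The rest of the argument is deterministic. Replacing $\Sigma$ by $\Sigma^*$ scales both errors equally, so assume that they coincide.

Let $R=\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$. Let $V$ be the covariance matrix of the kriging errors from $O$, computed under $\widehat\Sigma$.

If $b<\omega^2$, all eigenvalues of $R$ lie in $[1-\omega,1+\omega]$. Then $O'=O$ works, since
$$\mathcal E(O,\widehat\Sigma)\le(1+\omega)\operatorname{tr}V\le\frac{1+\omega}{1-\omega}\,\mathcal E(O,\Sigma).$$
Otherwise, put $r=\lceil b/\omega^2\rceil\le2b/\omega^2$ and $\tau=\sum_{i>r}\lambda_i(V)$.

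*The optimal error.* At most $r$ eigenvalues of $R$ are below $1-\omega$. So $R\succeq(1-\omega)(I-\Pi)$ for a projection $\Pi$ of rank at most $r$. Write the optimal error vector as $B\widehat\Sigma^{-1/2}(Y-\mu)$. Since kriging is optimal under $\widehat\Sigma$, we have $BB^\top\succeq V$. By the Eckart–Young theorem,
$$\mathcal E(O,\Sigma)=\operatorname{tr}(BRB^\top)\ge(1-\omega)\|B(I-\Pi)\|_F^2\ge(1-\omega)\tau.\tag{5.11}$$

*The additional monitors.* Observing further links replaces $V$ by $V^{1/2}(I-\Pi')V^{1/2}$, where $\Pi'$ projects onto the corresponding rows of $V^{1/2}$. By (GS), adding at most $r+\lceil r/\omega\rceil$ links makes the trace at most $\tau'=(1+\omega)\tau$.

Next apply (CNW) to the square root of the current error covariance $V'$, and observe the links with $W_{\ell\ell}\ne0$. The quadratic form of $V'^{1/2}WV'^{1/2}$ vanishes on vectors orthogonal to the selected rows. Hence the new error covariance has norm at most $\frac14(\|V'\|+\tau'/m)$. If $\|V'\|\le\tau'/m$, the new norm is at most $\tau'/(2m)$.

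Do this for $m=1,2,4,\dots$, while $m<r$. We reach a set $O'$ whose error covariance $V''$ under $\widehat\Sigma$ satisfies
$$\operatorname{tr}V''\le\tau',\qquad\|V''\|\le\tau'/r .$$
The total number of added links is at most $Cr/\omega$, which is at most $\varepsilon L$ when $c$ is small.

*The achieved error.* Since $(x-1-\omega)_+\le h(x)/\omega$, we have $R\preceq(1+\omega)I+Q$, where $Q\succeq0$ and $\operatorname{tr}Q\le b/\omega\le\omega r$. Therefore
$$\mathcal E(O',\widehat\Sigma)\le(1+\omega)\operatorname{tr}V''+\|V''\|\operatorname{tr}Q\le(1+2\omega)(1+\omega)\tau .$$
Now use (5.11) and $(1+2\omega)(1+\omega)/(1-\omega)\le1+\varepsilon$. ∎

**Proof of Proposition 2.** Let $n=L-1$ sources send traffic to a hub, and let link $u$ lead from the hub to a sink. Source $i$ sends a flow of variance $\beta_i\in\{\frac13,\frac23\}$ to the sink, and a flow of variance $1-\beta_i$ to the hub. Take $v^0=\mathbf 1$, so that $\kappa=3$ is admissible.

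The loads on the source links are i.i.d. standard normal. Given these loads $Y_O$, the load on $u$ is $\mathcal N(\beta^\top Y_O,\,2n/9)$. For a trained predictor, let $\widehat\beta$ be the coefficients of its $L^2$ projection onto the linear functions of $Y_O$. Its mean squared error is at least $2n/9+\mathbb E\|\widehat\beta-\beta\|^2$.

Changing one $\beta_i$ changes the law of the training data by at most $n\cdot\frac{1/9}{4n/9}=\frac14$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is less than $\frac12$. Since $(x-\frac13)^2+(x-\frac23)^2\ge\frac1{18}$, the uniform prior on $\beta$ gives $\mathbb E(\widehat\beta_i-\beta_i)^2\ge\frac1{72}$ for each $i$. The excess error is thus at least $n/72=\frac1{16}\cdot\frac{2n}9$ for some $\beta$. ∎

## References

Abry, P. and Veitch, D. (1998). Wavelet analysis of long-range-dependent traffic. *IEEE Trans. Inform. Theory* 44.

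Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Cao, J., Davis, D., Vander Wiel, S. and Yu, B. (2000). Time-varying network tomography: router link data. *J. Amer. Statist. Assoc.* 95.

Chua, D., Kolaczyk, E. and Crovella, M. (2006). Network kriging. *IEEE J. Sel. Areas Commun.* 24.

Cohen, M., Nelson, J. and Woodruff, D. (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*. arXiv:1507.02268.

Dereziński, M., Liang, F. and Mahoney, M. (2020). Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*.

Dereziński, M., Warmuth, M. and Hsu, D. (2018). Leveraged volume sampling for linear regression. *NeurIPS*.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *SODA*. arXiv:1104.1732.

Hardt, M., Ma, T. and Recht, B. (2018). Gradient descent learns linear dynamical systems. *J. Mach. Learn. Res.* 19.

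Kakade, S. and Ng, A. (2004). Online bounds for Bayesian algorithms. *NIPS*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Rajawat, K., Dall'Anese, E. and Giannakis, G. (2014). Dynamic network delay cartography. *IEEE Trans. Inform. Theory* 60.

Soloff, J., Guntuboyina, A. and Jordan, M. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Spielman, D. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

Stoev, S., Michailidis, G. and Vaughan, J. (2010). Global modeling and prediction of computer network traffic. arXiv:1005.4337.

Vaidya, P. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73.

Vardi, Y. (1996). Network tomography: estimating source-destination traffic intensities from link data. *J. Amer. Statist. Assoc.* 91.

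Vaughan, J., Stoev, S. and Michailidis, G. (2010). Network-wide statistical modeling and prediction of computer traffic. arXiv:1005.4641.

Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. B* 79.
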